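\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Aave}{\mathcal{A}_{\rm ave}}
\newcommand{\Astar}{\mathcal{A}_{\rm ave}^\ast}
\newcommand{\Prob}{\mathbf{P}}

\title{\bf Finite-time and Optimal-rate Convergence of Max--Min Averaging
on a Directed Graph of In-degree Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how few neighbors are needed by the max--min consensus
algorithms of Shi and Johansson, in which a node combines its own state with the
smallest and the largest state that it sees. For averaging without self-confidence
under two nearest-neighbor rules with up to $2\mu$ neighbors per node, global
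finite-time consensus is known to fail once the network has more than $\mu+1$ and
$2\mu$ nodes, respectively. We show that no such threshold exists when the graph
may be designed. For every $n$, we give a fixed digraph of in-degree two on which
every algorithm without self-confidence reaches exact consensus from every initial
value within $n(n-1)/2$ steps. The graph is a directed ring in which one node also
broadcasts. Finite-time and asymptotic consensus hold globally on this graph for
exactly the same weight sequences as on the complete graph, and constant
self-confidence $\eta$ gives the asymptotic rate $\eta$, which no graph can improve.
For $n\geq3$, in-degree one is not enough, and no bidirectional graph other than the
complete graph is enough. We also construct fixed digraphs of in-degree at most
$2\mu$ on which averaging without self-confidence ends within $\mu n^{2/\mu}$ steps.
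\end{abstract}

\section{Introduction}

Distributed averaging and distributed maximizing are two basic ways for a network
to agree on a number. They behave very differently. Maximizing stops after finitely
many steps on every strongly connected graph, whereas averaging typically reaches
agreement only in the limit \cite{tsi,jad}.

Shi and Johansson \cite{sj} placed both in one model. A node gives weight $\eta_k$,
its self-confidence, to its own state, and divides the remaining weight between the
minimum and the maximum over its neighborhood. They found two obstructions that
hold on every graph: positive self-confidence rules out finite-time consensus, and
$\sum_k(1-\eta_k)<\infty$ rules out global asymptotic consensus
\cite[Theorems 1 and 2]{sj}. For averaging without self-confidence, they let each
node listen to $\mu$ nearest nodes below it and $\mu$ nearest nodes above it. Global
finite-time consensus then holds exactly when the number $n$ of nodes is at most
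$\mu+1$, or at most $2\mu$ if neighbors with distinct values are chosen
\cite[Theorems 8 and 10]{sj}. In both cases the number of neighbors grows linearly
with $n$, and they concluded that finite-time averaging is rare even without
self-confidence. Asymptotic convergence of the model on time-varying graphs was
studied further in \cite{sxj}. The midpoint rule, which weights the minimum and the
maximum equally, was analyzed on dynamic networks in \cite{cfn}, and sharp bounds
for an asynchronous version on fixed undirected graphs were proved in \cite{anp}.

Finite-time averaging on sparse graphs has been achieved by giving the nodes more
abilities. They may store past states \cite{sh}, follow a schedule of link weights
computed for the given graph \cite{hjov,hsj}, or follow a schedule of pairwise
exchanges \cite{gossip}. The closest construction to ours is that of Delvenne, Carli
and Zampieri \cite{dcz}, where a constant matrix on a de Bruijn graph computes the
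exact average. That matrix requires almost every node to discard its own state. In
the max--min model, a node has no memory, cannot tell its neighbors apart, and always
counts itself among them. To our knowledge, no family of arbitrarily large fixed
graphs of bounded in-degree was known on which max--min averaging converges in
finite time from all initial values.

In this paper, we show that in-degree two is enough, whatever the size of the
network. Our example is a directed ring in which one node is also heard by all the
others. We prove one inequality for this graph that covers every weight sequence.
It implies exact consensus within $n(n-1)/2$ steps in the absence of
self-confidence. It also implies that the two obstructions of \cite{sj} are the only
ones on this graph, and that the asymptotic rate under constant self-confidence
equals that of the complete graph. The proof follows the sign changes of the
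differences between consecutive states. Counting sign changes is a classical tool
for totally positive matrices \cite{karlin} and for tridiagonal and cyclic feedback
systems \cite{smillie,mps}, where their number cannot increase. The new point is
that the broadcast drives them out of the network one after another.

We complement the example in two ways. In-degree two is the minimum, and directed
links are essential. On the other hand, more neighbors buy speed: without
self-confidence, in-degree $2\mu$ allows consensus within $\mu n^{2/\mu}$ steps, and
for in-degree $d\geq\lceil\log_2n\rceil^c$ with fixed $c>1$ we find the optimal
number of steps over fixed graphs up to a constant factor. As in \cite{sj}, the
consensus value need not be the arithmetic mean of the initial values.

Section 2 sets up the model. Section 3 gives the impossibility results, and
Section 4 analyzes the ring. Section 5 trades neighbors against time. Section 6 works
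out two examples, and Section 7 lists what remains open.

\section{Problem Definition}

This section fixes the notation, which follows \cite{sj}.

\subsection{Network}

The network is a fixed digraph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ with
$\mathcal{V}=\{1,\dots,n\}$. An arc $(j,i)$, where $j\neq i$, means that node $i$
reads the state of node $j$. The neighbor set of node $i$ is
$\mathcal{N}_i=\{i\}\cup\{j:(j,i)\in\mathcal{E}\}$. The {\it in-degree} of
$\mathcal{G}$ is the largest number of arcs entering a node, that is,
$\max_i|\mathcal{N}_i|-1$. The {\it out-degree} is the largest number of arcs leaving
a node. We call $\mathcal{G}$ {\it strongly connected} if there is a directed path
from each node to each other node, and {\it bidirectional} if the reverse of every
arc is an arc.

\begin{defn}[Broadcast Ring]
The broadcast ring $\mathcal{R}_n$ is the digraph with
$$
\mathcal{N}_i=\{1,i,i+1\}\quad(1\leq i<n),\qquad \mathcal{N}_n=\{1,n\}.
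$$
\end{defn}

Thus $\mathcal{R}_n$ consists of the cycle $1\to n\to n-1\to\dots\to2\to1$ and the
arcs from node $1$ to all other nodes. It has $2n-2$ arcs and in-degree at most two.

\subsection{Algorithm}

Node $i$ holds a state $x_i(k)\in\mathbb{R}$ at time $k$, and all nodes apply
\begin{align}\label{alg}
x_i(k+1)=\eta_kx_i(k)+\alpha_k\min_{j\in\mathcal{N}_i}x_j(k)
+(1-\eta_k-\alpha_k)\max_{j\in\mathcal{N}_i}x_j(k).
\end{align}
An algorithm is a sequence of weights with $\eta_k,\alpha_k\geq0$ and
$\eta_k+\alpha_k\leq1$, and $\mathcal{A}$ is the set of all algorithms. The subset
$\Aave$, averaging with self-confidence, is defined by $\eta_k>0$ for all $k$. The
subset $\Astar$, averaging without self-confidence, is defined by $\eta_k=0$ and
$0<\alpha_k<1$ for all $k$. It contains the midpoint rule $\alpha_k\equiv1/2$.

\subsection{Problem}

Write $h(k)=\min_ix_i(k)$, $H(k)=\max_ix_i(k)$ and $\Phi(k)=H(k)-h(k)$. The
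intervals $[h(k),H(k)]$ are nested, so the states have a common limit exactly when
$\Phi(k)\to0$.

\begin{defn}
An algorithm achieves global asymptotic consensus on $\mathcal{G}$ if $\Phi(k)\to0$
for every initial time $k_0\geq0$ and every $x(k_0)\in\mathbb{R}^n$. It achieves
global finite-time consensus if each such trajectory has $\Phi(k)=0$ for some $k$.
It does so within $T$ steps if $\Phi(k_0+T)=0$ on each such trajectory.
\end{defn}

We look for graphs of the smallest in-degree on which these properties hold for as
many algorithms as possible.

\section{Convergence Impossibilities}

We begin with the limits that any construction must respect. In one step, a node in
state $H(k)$ moves to at least $\alpha_kh(k)+(1-\alpha_k)H(k)$, and a node in state
$h(k)$ moves to at most $(\eta_k+\alpha_k)h(k)+(1-\eta_k-\alpha_k)H(k)$. Hence, as
shown in \cite[proof of Theorem 1]{sj}, every graph satisfies
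\begin{align}\label{lower}
\Phi(K)\geq\Phi(k_0)\prod_{k=k_0}^{K-1}\eta_k,\qquad K\geq k_0.
\end{align}
The complete graph attains equality. The next theorem identifies graphs that fall
well short of it.

\begin{thm}\label{thm:neg}
Let $n\geq3$. Suppose that the fixed graph $\mathcal{G}$ (a) is not strongly
connected, or (b) has in-degree at most one, or (c) is bidirectional and not
complete.

(i) No algorithm in $\Astar$ achieves global finite-time consensus on $\mathcal{G}$.

(ii) Some algorithm in $\Aave$ with $\sum_k(1-\eta_k)=\infty$ fails to achieve global
asymptotic consensus on $\mathcal{G}$.
\end{thm}
{\it Proof.} Take $k_0=0$, and let $\mathbf{1}_S$ be the indicator vector of
$S\subseteq\mathcal{V}$. In cases (b) and (c) we may assume that $\mathcal{G}$ is
strongly connected. In case (b) it is then a directed cycle, which we label so that
$\mathcal{N}_i=\{i,i+1\}$ modulo $n$.

(i) In case (a), choose $i,j$ with no path from $j$ to $i$, and let
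$x(0)=\mathbf{1}_{\{j\}}$. Then $x_i(k)=0$ for all $k$, while
$x_j(k+1)\geq(1-\alpha_k)x_j(k)>0$.

In case (b), all nodes apply the same symmetric, strictly increasing function of two
states. Therefore $x_i(k+1)-x_{i+1}(k+1)$ has the sign of $x_i(k)-x_{i+2}(k)$. Suppose
$\Phi(k)>0=\Phi(k+1)$. Then $x_i(k)=x_{i+2}(k)$ for all $i$, so $n$ is even and $x(k)$
alternates between two values. If $k\geq1$, this gives $x_i(k-1)>x_{i+2}(k-1)$ for all
$i$ of one parity, which is impossible around a cycle. So $k=0$. The initial value
$\mathbf{1}_{\{1\}}$ has $x_1\neq x_3$, and hence never leads to exact consensus.

In case (c) we compare the state with functions of the graph distance $\rho$, in the
spirit of \cite[Section 2]{anp}. Choose $u,v$ with $\rho(u,v)$ equal to the diameter
$\Delta\geq2$, and let $x_i(0)=\rho(u,i)$. For $0\leq s\leq\Delta$, put $f_s(0)=s$ and
$$
f_s(k+1)=\alpha_kf_{\max\{s-1,0\}}(k)+(1-\alpha_k)f_{\min\{s+1,\Delta\}}(k).
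$$
Since $\Delta\geq2$, increasing $s$ by one increases at least one index on the right.
Thus $f_0(k)<\dots<f_\Delta(k)$ for all $k$. We claim that
$$
f_{\Delta-\rho(v,i)}(k)\leq x_i(k)\leq f_{\rho(u,i)}(k),\qquad i\in\mathcal{V}.
$$
For $k=0$ this is the triangle inequality. If $\rho(u,i)=s$, then $\mathcal{N}_i$
contains a node at distance $\max\{s-1,0\}$ from $u$ and no node at distance above
$\min\{s+1,\Delta\}$. This carries the upper bound from $k$ to $k+1$, and the lower
bound is symmetric. Hence $x_u(k)\leq f_0(k)<f_\Delta(k)\leq x_v(k)$ for all $k$.

(ii) In case (a), use the same initial value with $\alpha_k=0$ and $\eta_k=1/2$. Then
$x_j(k)=1$ and $x_i(k)=0$ for all $k$.

In the other cases, first let the nodes take the neighborhood maximum at even times
and the neighborhood minimum at odd times. In case (b), two steps send
$\mathbf{1}_{\{i\}}$ to $\mathbf{1}_{\{i-1\}}$. In case (c), start from
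$\mathbf{1}_{\{v\}}$ with $\mathcal{N}_v\neq\mathcal{V}$. The state then alternates
between the indicators of $\mathcal{N}_v$ and of
$\{i:\mathcal{N}_i\subseteq\mathcal{N}_v\}$, a set containing $v$. In both cases
$\Phi\equiv1$. Now take $\eta_k=2^{-k-3}$, with $\alpha_k=0$ for even $k$ and
$\alpha_k=1-\eta_k$ for odd $k$. All states lie in $[0,1]$, and neighborhood maxima
and minima are nonexpansive in the maximum norm. The new trajectory therefore stays
within $\sum_k\eta_k=1/4$ of the old one, so $\Phi(k)\geq1/2$ for all $k$.
\hfill$\square$

\medskip
The number of steps is limited by a standard counting argument; compare
\cite[Proposition 5.1]{dcz}.

\begin{thm}\label{thm:count}
If an algorithm in $\Astar$ achieves consensus within $T$ steps on a fixed graph of
in-degree at most $d$, then $n\leq(d+1)^T$.
\end{thm}
{\it Proof.} Start from $\mathbf{1}_{\{j\}}$ at time $0$. As above, $x_j(T)>0$, so
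$x_1(T)>0$. This requires a path of length at most $T$ from $j$ to node $1$. At most
$(d+1)^T$ nodes $j$ have such a path. \hfill$\square$

\section{The Broadcast Ring}

In this section, we show that $\mathcal{R}_n$ nearly attains (\ref{lower}) for every
algorithm. Throughout, $n\geq2$ and
$$
M=\frac{n(n-1)}{2}.
$$

\subsection{Convergence Results}

The dynamics is deterministic, but the bound is easiest to state with
probabilities. Given an algorithm and an initial time $k_0$, toss independent coins
$k=k_0,\dots,K-1$, where coin $k$ shows heads with probability $1-\eta_k$. Let $S_K$
be the number of heads. The product in (\ref{lower}) equals $\Prob(S_K=0)$.

\begin{thm}\label{thm:main}
On $\mathcal{R}_n$, every algorithm in $\mathcal{A}$ satisfies
\begin{align}\label{main}
\Prob(S_K=0)\,\Phi(k_0)\ \leq\ \Phi(K)\ \leq\ \Prob(S_K<M)\,\Phi(k_0)
\end{align}
for all initial values and all $K\geq k_0$.
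\end{thm}

The weights $\alpha_k$ do not appear in (\ref{main}). This leads to a complete
description of the convergent algorithms.

\begin{coro}\label{cor:ring}
Consider an algorithm in $\mathcal{A}$ on $\mathcal{R}_n$.

(i) Global finite-time consensus is achieved if and only if $\eta_k=0$ for
infinitely many $k$. If $\eta_k\equiv0$, and in particular for every algorithm in
$\Astar$, it is achieved within $M$ steps.

(ii) Global asymptotic consensus is achieved if and only if
$\sum_k(1-\eta_k)=\infty$.

(iii) If $\eta_k\equiv\eta\in(0,1)$ and $\Phi(k_0)>0$, then
$\lim_{K\to\infty}\Phi(K)^{1/K}=\eta$.
\end{coro}

By (\ref{lower}), no graph admits weaker conditions in (i) and (ii), or a smaller
limit in (iii). By Theorem~\ref{thm:neg}, for $n\geq3$ neither (i) nor (ii) holds on
any graph of smaller in-degree.

Finite-time convergence does not depend on the affine form of (\ref{alg}). Call
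$\phi:\mathbb{R}^2\to\mathbb{R}$ {\it monotone} if it is non-decreasing in each
argument. No continuity is required.

\begin{thm}\label{thm:mono}
Let $\phi_k$, $k\geq k_0$, be monotone functions, and let the nodes of
$\mathcal{R}_n$ apply
\begin{align}\label{mono}
x_i(k+1)=\phi_k\Big(\min_{j\in\mathcal{N}_i}x_j(k),\
\max_{j\in\mathcal{N}_i}x_j(k)\Big).
\end{align}
Then $x_1(k)=\dots=x_n(k)$ for all $k\geq k_0+M$ and all initial values.
\end{thm}

\begin{remark}
Theorem~\ref{thm:mono} shows that exact agreement survives any monotone rounding
shared by the nodes, for instance $\phi_k(a,b)=\lfloor(a+b)/2\rfloor$.
\end{remark}

\begin{remark}
The network does not simply copy node $1$. For an algorithm in $\Astar$ and any node
$j$, the initial value $\mathbf{1}_{\{j\}}$ leads to a positive consensus value, so
every node influences the outcome.
\end{remark}

\begin{remark}
Nothing similar holds if each node takes the arithmetic mean over $\mathcal{N}_i$.
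Global finite-time consensus would make the update matrix nilpotent modulo constant
vectors. Its trace $\sum_i1/|\mathcal{N}_i|$ would then equal $1$, which forces the
complete graph.
\end{remark}

\subsection{Basic Lemmas}

Both theorems follow from an estimate for one step. Fix $\eta\geq0$, a monotone
function $\phi$ and a vector $x\in\mathbb{R}^n$. With the convention $x_{n+1}=x_n$,
define $x'\in\mathbb{R}^n$ by
\begin{align}\label{step}
x_i'=\eta x_i+g_i,\qquad
g_i=\phi\big(\min\{x_1,x_i,x_{i+1}\},\ \max\{x_1,x_i,x_{i+1}\}\big).
\end{align}
Put $\delta_i=x_{i+1}-x_i$ for $1\leq i\leq n$, so that $\delta_n=0$, and define
$\delta_i'$ from $x'$ in the same way. The function
$$
\psi(s)=\phi\big(\min\{x_1,s\},\ \max\{x_1,s\}\big)
$$
is non-decreasing, and monotonicity of $\phi$ gives
\begin{align}\label{between}
\psi\big(\min\{x_i,x_{i+1}\}\big)\leq g_i\leq\psi\big(\max\{x_i,x_{i+1}\}\big).
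\end{align}

A {\it zigzag of length $r$} of $x$, where $r\geq1$, is a sequence of indices
$p_1<\dots<p_r$ such that $\delta_{p_1},\dots,\delta_{p_r}$ are nonzero and alternate
in sign. Let $z_r(x)$ be the largest first index $p_1$ of such a zigzag, and let
$z_r(x)=0$ if there is none. Note that $z_r(x)\leq\max\{n-r,0\}$. The first lemma says
that zigzags can only move toward node $1$.

\begin{lem}\label{lem:zigzag}
For every $r\geq1$ we have $z_r(x')\leq z_r(x)$. If $z_r(x')=z_r(x)=e\geq1$, then
$\delta_e'$ and $\delta_e$ have the same sign.
\end{lem}
{\it Proof.} For $i<n$, write
$$
\delta_i'=\big[\eta\delta_i+\psi(x_{i+1})-g_i\big]+\big[g_{i+1}-\psi(x_{i+1})\big].
$$
By (\ref{between}), the first bracket is a non-negative multiple of $\delta_i$, and
the second is a non-negative multiple of $\delta_{i+1}$. So if $\delta_i'\neq0$, then
one of $\delta_i,\delta_{i+1}$ is nonzero and has the sign of $\delta_i'$.

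Given a zigzag $p_1<\dots<p_r$ of $x'$, choose $q_s\in\{p_s,p_s+1\}$ such that
$\delta_{q_s}$ has the sign of $\delta_{p_s}'$. Then $q_s\leq p_{s+1}\leq q_{s+1}$, and
$q_s\neq q_{s+1}$ because the signs differ. Hence $q_1<\dots<q_r$ is a zigzag of $x$,
and $p_1\leq q_1\leq z_r(x)$. If $p_1=z_r(x)$, then $q_1=p_1$, which gives the second
statement. \hfill$\square$

\medskip
For a finite family of numbers, let $\osc$ denote the maximum minus the minimum,
with value $0$ for the empty family. For $r,j\geq1$, define
$$
W_{r,j}(x)=\osc\big\{x_i:\ j\leq i\leq z_r(x)+1\big\}.
$$
This vanishes when $j>z_r(x)$, and so it vanishes for all $x$ when $r+j>n$. Since $x$
is constant from index $z_1(x)+1$ on, $W_{1,1}(x)=\max_ix_i-\min_ix_i$. Finally, let
$$
\omega(t)=\sup_{a,b\in\mathbb{R}}\big[\phi(a+t,b+t)-\phi(a,b)\big]\in[0,\infty],
\qquad t\geq0.
$$
The function $\omega$ is non-decreasing and $\omega(0)=0$. The next lemma is the key
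estimate.

\begin{lem}\label{lem:key}
For all $r,j\geq1$,
$$
W_{r,j}(x')\leq\eta\,W_{r,j}(x)+\omega(D),\qquad\text{where }
D=\max\big\{W_{r,j+1}(x),\ W_{r+1,1}(x)\big\}.
$$
\end{lem}
{\it Proof.} Let $e=z_r(x)$. If $j>z_r(x')$, the left side is zero. By
Lemma~\ref{lem:zigzag}, we may therefore assume $j\leq z_r(x')\leq e$. Replacing $x$
by $-x$ and $\phi(a,b)$ by $-\phi(-b,-a)$ replaces $x'$ by $-x'$ and changes neither
side. So we may also assume $\delta_e>0$.

For $j\leq i\leq e+1$, set
$$
A_i=\big\{x_1,\ x_i,\ x_{\min\{i+1,e+1\}}\big\},\qquad
v_i=\eta x_i+\phi(\min A_i,\max A_i).
$$
Thus $v_i=x_i'$ for $i\leq e$, and $v_{e+1}=\eta x_{e+1}+\psi(x_{e+1})$.

\medskip
\noindent{\it Claim 1.} $W_{r,j}(x')\leq\osc\{v_j,\dots,v_{e+1}\}$.

If $z_r(x')<e$, then $W_{r,j}(x')$ involves only entries $x_i'=v_i$ with
$j\leq i\leq e$, and the claim is clear. Suppose $z_r(x')=e$. Then $\delta_e'>0$ by
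Lemma~\ref{lem:zigzag}. Moreover $\delta_{e+1}\leq0$. Indeed, if $\delta_{e+1}>0$, then
$e+1$ is not the second index of a zigzag of $x$ starting at $e$. It could thus
replace $e$ as the first index, contrary to the maximality of $e$. Now
(\ref{between}) gives $g_{e+1}\leq\psi(x_{e+1})$, and so
$$
v_e=x_e'<x_{e+1}'\leq v_{e+1}.
$$
The one remaining entry $x_{e+1}'$ lies between two of the $v_i$, which proves
Claim~1.

\medskip
Let $a$ and $b$ be the smallest and the largest of $x_{j+1},\dots,x_{e+1}$. Then
$b-a=W_{r,j+1}(x)\leq D$. Put $P=\min\{x_1,b\}$ and $Q=\max\{x_1,a\}$.

\medskip
\noindent{\it Claim 2.} For $j\leq i\leq e+1$, we have $\min A_i\in[P-D,P]$ and
$\max A_i\in[Q,Q+D]$.

Each $A_i$ contains $x_1$ and one of $x_{j+1},\dots,x_{e+1}$. Hence $\min A_i\leq P$
and $\max A_i\geq Q$. It remains to show that $x_1$ and $x_j,\dots,x_{e+1}$ all lie in
$I=[P-D,Q+D]$. This holds for $x_1$ because $P\leq x_1\leq Q$. It holds for
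$x_{j+1},\dots,x_{e+1}$ because $[a,b]\subseteq[b-D,a+D]\subseteq I$.

For $x_j$, let $f=z_{r+1}(x)$. By the definition of $W_{r+1,1}$,
\begin{align}\label{prefix}
|x_i-x_1|\leq D,\quad\text{and hence }x_i\in I,\qquad 1\leq i\leq f+1.
\end{align}
This settles the case $j\leq f+1$. Let $j>f+1$. Any index $p<e$ with $\delta_p<0$ can
be placed in front of a zigzag of length $r$ starting at $e$, and so satisfies
$p\leq f$. Therefore $x_{f+1}\leq x_{f+2}\leq\dots\leq x_{e+1}$. Together with
(\ref{prefix}), this yields
$$
P-D\leq x_{f+1}\leq x_j\leq a\leq Q,
$$
which proves Claim 2.

\medskip
Now take any $i,l\in\{j,\dots,e+1\}$. By Claim 2, $\min A_i\leq\min A_l+D$ and
$\max A_i\leq\max A_l+D$. Since $\phi$ is monotone,
$$
v_i-v_l\leq\eta(x_i-x_l)+\omega(D)\leq\eta\,W_{r,j}(x)+\omega(D).
$$
The lemma follows from Claim 1. \hfill$\square$

\medskip
There are exactly $M$ pairs $(r,j)$ with $r,j\geq1$ and $r+j\leq n$. List them by
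decreasing $r$, and by decreasing $j$ when $r$ is the same:
$$
(n-1,1);\quad(n-2,2),\ (n-2,1);\quad\dots;\quad(1,n-1),\ \dots,\ (1,1).
$$
Let $U_s(x)$ be the largest $W_{r,j}(x)$ among the first $s$ pairs, and let $U_0(x)=0$.

\begin{lem}\label{lem:chain}
We have $U_0(x)\leq\dots\leq U_M(x)=\max_ix_i-\min_ix_i$, and
$$
U_s(x')\leq\eta\,U_s(x)+\omega\big(U_{s-1}(x)\big),\qquad 1\leq s\leq M.
$$
\end{lem}
{\it Proof.} The first statement holds because $W_{r,j}\leq W_{1,1}$. Let $(r,j)$ be
among the first $s$ pairs. Each of the pairs $(r,j+1)$ and $(r+1,1)$ either precedes
$(r,j)$ in the list or has coordinate sum above $n$. The number $D$ in
Lemma~\ref{lem:key} is therefore at most $U_{s-1}(x)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

The lower bound is (\ref{lower}). Step $k$ of (\ref{alg}) has the form (\ref{step})
with $\eta=\eta_k$ and $\phi(a,b)=\alpha_ka+(1-\eta_k-\alpha_k)b$. For this function,
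$\omega(t)=(1-\eta_k)t$. Lemma~\ref{lem:chain} gives
\begin{align}\label{rec}
U_s\big(x(k+1)\big)\leq\eta_kU_s\big(x(k)\big)+(1-\eta_k)U_{s-1}\big(x(k)\big),
\qquad 1\leq s\leq M.
\end{align}
Conditioning on coin $k$ gives the same recursion with equality:
$$
\Prob(S_{k+1}<s)=\eta_k\Prob(S_k<s)+(1-\eta_k)\Prob(S_k<s-1).
$$
The inequality $U_s(x(k))\leq\Prob(S_k<s)\,\Phi(k_0)$ holds for $s=0$, where both sides
vanish, and for $k=k_0$, where $S_{k_0}=0$. By induction on $k$, it holds for all
$k\geq k_0$ and $0\leq s\leq M$. The case $s=M$ is the upper bound. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:ring}}

(i) Once $M$ steps with $\eta_k=0$ have occurred, $\Prob(S_K<M)=0$. Conversely, if only
finitely many $\eta_k$ vanish, start after the last of them and apply (\ref{lower}).

(ii) If the series diverges, then $S_K\to\infty$ almost surely by the second
Borel--Cantelli lemma, so $\Prob(S_K<M)\to0$. If it converges, then
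$\prod_{k\geq k_0}\eta_k>0$ for large $k_0$, and (\ref{lower}) applies.

(iii) With $t=K-k_0$, inequality (\ref{main}) reads
$$
\eta^t\leq\frac{\Phi(K)}{\Phi(k_0)}\leq
\eta^t\sum_{s=0}^{M-1}\binom{t}{s}\Big(\frac{1-\eta}{\eta}\Big)^s,
$$
and the sum is a polynomial in $t$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:mono}}

Apply Lemma~\ref{lem:chain} with $\eta=0$ and $\phi=\phi_k$. Since $\omega(0)=0$, the
equality $U_{s-1}(x(k))=0$ implies $U_s(x(k+1))=0$. By induction on $s$, we get
$U_s(x(k))=0$ for all $k\geq k_0+s$. Take $s=M$. \hfill$\square$

\section{Hierarchical Graphs}

The ring has diameter $n-1$, and one of its nodes transmits to everyone. In this
section, we reduce both the time and the out-degree by allowing more neighbors.

\subsection{Convergence Results}

\begin{thm}\label{thm:hier}
Let $m\geq2$ and $L\geq1$ be integers, and let $2\leq n\leq m^L$.

(i) There is a fixed digraph on $n$ nodes, of in-degree at most $2L$, on which every
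algorithm in $\Astar$ achieves consensus within $Lm(m-1)/2$ steps.

(ii) There is a fixed digraph on $n$ nodes, of in-degree at most $(m-1)L$, on which
every algorithm in $\mathcal{A}$ satisfies $\Phi(K)\leq\Prob(S_K<L)\,\Phi(k_0)$. In
particular, every algorithm in $\Astar$ achieves consensus within $L$ steps.

If $n=m^L$, both graphs have out-degree at most $mL$.
\end{thm}

Let $T(n,d)$ be the least $T$ for which some fixed digraph on $n$ nodes, of in-degree
at most $d$, lets every algorithm in $\Astar$ achieve consensus within $T$ steps. Set
$T(n,d)=\infty$ if there is no such $T$.

\begin{coro}\label{cor:time}
Let $n\geq3$, and let $\mu\geq1$ be an integer.

(i) $T(n,1)=\infty$, while $T(n,2\mu)\leq\mu n^{2/\mu}$.

(ii) If $c>1$ and $d\geq\lceil\log_2n\rceil^c$, then
$$
\Big\lceil\frac{\log n}{\log(d+1)}\Big\rceil\leq T(n,d)\leq
\Big\lceil\frac{c}{c-1}\cdot\frac{\log n}{\log d}\Big\rceil.
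$$

(iii) As $\mu\to\infty$, the largest $n$ with
$T(n,2\mu)\leq\lceil\log_2(2\mu+1)\rceil$ is $2^{(1+o(1))(\log_2\mu)^2}$.
\end{coro}

\begin{remark}
Part (iii) uses the number of neighbors and the number of steps of
\cite[Theorem 10]{sj}. With these resources, the nearest-value rule of that theorem
handles $2\mu$ nodes.
\end{remark}

\subsection{Proof of Theorem \ref{thm:hier}}

Relabel the nodes as $\mathcal{V}=\{0,\dots,n-1\}$. For $0\leq\ell\leq L$, an
{\it $\ell$-block} is a nonempty set of the form
$\mathcal{V}\cap[tm^\ell,(t+1)m^\ell)$ with $t$ an integer. The $0$-blocks are single
nodes, and $\mathcal{V}$ is the only $L$-block. For $1\leq q\leq m$, let
$\mathcal{H}_q$ be $\mathcal{R}_q$ in part (i), and the complete graph on
$\{1,\dots,q\}$ in part (ii).

We add arcs at each level $p=1,\dots,L$. A $p$-block $B$ splits into $(p-1)$-blocks
$B_1,\dots,B_q$ with $q\leq m$. For each arc $(b,a)$ of $\mathcal{H}_q$ and each
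$i\in B_a$, add an arc to $i$ from the node
\begin{align}\label{source}
\min\Big\{\min B_b+\Big\lfloor\frac{i-\min B}{m}\Big\rfloor,\ n-1\Big\}.
\end{align}
This node lies in $B_b$, since the integer part is less than $m^{p-1}$. Division by
$m$ is the digit shift of de Bruijn graphs, as used in \cite{dcz}. Here it serves to
spread the outgoing arcs.

At each level a node receives at most two arcs in part (i), and at most $m-1$ arcs in
part (ii). If $n=m^L$, the truncation at $n-1$ has no effect. A node then sends at most
$m$ arcs per level, because at most $m$ nodes of $B$ share a value of the integer part.
This proves the degree bounds.

\medskip
\noindent{\it Claim.} Let $C$ be an $\ell$-block, $\ell\geq1$, that splits into
$C_1,\dots,C_q$. There is a family $\mathcal{X}$ of $(\ell-1)$-blocks outside $C$,
depending only on $C$, with the following property. For $i\in C_a$, the
$(\ell-1)$-blocks that meet $\mathcal{N}_i$ are exactly $C_a$, the $C_b$ for which
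$(b,a)$ is an arc of $\mathcal{H}_q$, and the members of $\mathcal{X}$.

Arcs into $i$ at levels below $\ell$ start in $C_a$, and those at level $\ell$ start in
the listed blocks $C_b$. Consider a level $p>\ell$ and the $p$-block $B\supseteq C$. All
of $C$ lies in one $(p-1)$-block, so its nodes read from the same blocks $B_b$. Fix one
of them. Both $\min B$ and $\min B_b$ are multiples of $m^\ell$. Hence, as $i$ runs
through $C$, the first entry in (\ref{source}) stays in a single interval
$[tm^{\ell-1},(t+1)m^{\ell-1})$. After truncation at $n-1$, these sources still lie in a
single $(\ell-1)$-block. Collecting these blocks over all $p$ and $b$ gives
$\mathcal{X}$ and proves the claim.

\medskip
(i) Let $\tau=m(m-1)/2$. We show by induction on $\ell$ that $x(k)$ is constant on each
$\ell$-block for all $k\geq k_0+\ell\tau$. This is trivial for $\ell=0$. Assume it for
$\ell-1$, and fix $C$ as in the claim. For $k\geq k_0+(\ell-1)\tau$, let $y_a(k)$ be the
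common state on $C_a$. Let $\xi_k^-$ and $\xi_k^+$ be the smallest and the largest state
on the blocks of $\mathcal{X}$, taken to be $+\infty$ and $-\infty$ if $\mathcal{X}$ is
empty. By the claim, $y(k)$ obeys (\ref{mono}) on $\mathcal{R}_q$ with the monotone
functions
$$
\phi_k(u,v)=\alpha_k\min\{u,\xi_k^-\}+(1-\alpha_k)\max\{v,\xi_k^+\}.
$$
These functions depend on the trajectory, but Theorem~\ref{thm:mono} holds for every
sequence of monotone functions. It gives $y_1(k)=\dots=y_q(k)$ for all
$k\geq k_0+\ell\tau$; for $q=1$ there is nothing to prove. The case $\ell=L$ is (i).

(ii) Let $V_\ell(x)$ be the largest oscillation of $x$ on an $\ell$-block, so that
$V_0=0$ and $V_L(x(k))=\Phi(k)$. By the claim, the neighbor sets of two nodes in one
$\ell$-block meet the same $(\ell-1)$-blocks. Their neighborhood minima therefore
differ by at most $V_{\ell-1}(x)$, and so do their maxima. Thus $V_0,\dots,V_L$ satisfy
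the recursion (\ref{rec}), and the induction in the proof of Theorem~\ref{thm:main}
gives (ii). \hfill$\square$

\subsection{Proof of Corollary \ref{cor:time}}

(i) The first statement follows from Theorem~\ref{thm:neg}. For the second, use
Theorem~\ref{thm:hier}(i) with $L=\mu$ and $m=\lceil n^{1/\mu}\rceil$. Then
$m(m-1)/2\leq(n^{1/\mu}+1)n^{1/\mu}/2\leq n^{2/\mu}$.

(ii) The lower bound is Theorem~\ref{thm:count}. Put $\lambda=\lceil\log_2n\rceil$,
$m=\lfloor d/\lambda\rfloor+1$ and $L=\lceil\log n/\log m\rceil$. Then $m\geq2$, so
$L\leq\lambda$ and $(m-1)L\leq d$. Also $m>d/\lambda\geq d^{1-1/c}$. Now apply
Theorem~\ref{thm:hier}(ii).

(iii) Let $L=\lceil\log_2(2\mu+1)\rceil$, so that $L\leq2\mu$. By
Theorems~\ref{thm:hier}(ii) and~\ref{thm:count}, the largest $n$ lies between
$(\lfloor2\mu/L\rfloor+1)^L$ and $(2\mu+1)^L$. Both have binary logarithm
$(1+o(1))(\log_2\mu)^2$. \hfill$\square$

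\section{Numerical Examples}

The following two examples are exact and can be checked by hand.

\medskip
\noindent{\bf Example 1.} Run the midpoint rule on $\mathcal{R}_4$, whose neighbor sets
are $\{1,2\}$, $\{1,2,3\}$, $\{1,3,4\}$ and $\{1,4\}$.
\begin{center}
\begin{tabular}{c|rrrr|ccc}
$k$ & $x_1$ & $x_2$ & $x_3$ & $x_4$ & $z_3$ & $z_2$ & $z_1$\\ \hline
0 & 64 & 0 & 192 & 128 & 1 & 2 & 3\\
1 & 32 & 96 & 128 & 96 & 0 & 2 & 3\\
2 & 64 & 80 & 80 & 64 & 0 & 1 & 3\\
3 & 72 & 72 & 72 & 64 & 0 & 0 & 3\\
4 & 72 & 72 & 68 & 68 & 0 & 0 & 2\\
5 & 72 & 70 & 70 & 70 & 0 & 0 & 1\\
6 & 71 & 71 & 71 & 71 & 0 & 0 & 0
\end{tabular}
\end{center}
The zigzags disappear in the order used in Lemma~\ref{lem:chain}. Consensus takes six
steps, so the bound $M$ is attained for $n=4$. The consensus value $71$ differs from
the arithmetic mean $96$.

\medskip
\noindent{\bf Example 2.} On $\mathcal{R}_n$, take $\alpha_k\equiv0$ and
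$x(k_0)=(0,\dots,0,1)$. The state stays non-decreasing in $i$, and its differences obey
$\delta_i(k+1)=\eta_k\delta_i(k)+(1-\eta_k)\delta_{i+1}(k)$ for $i<n$. Hence
$\delta_i(K)=\Prob(S_K=n-1-i)$ and
$$
\Phi(K)=\Prob(S_K<n-1).
$$
The upper bound in (\ref{main}) therefore has the right form, and $M$ cannot be
replaced by an integer below $n-1$.

\section{Conclusions}

For max--min averaging without self-confidence on a fixed graph with $n\geq3$ nodes,
the smallest in-degree that permits global finite-time consensus is exactly two. The
thresholds $\mu+1$ and $2\mu$ of \cite{sj} are thus properties of the nearest-neighbor
rules, and are not forced by the number of neighbors. The graph-independent
impossibility results of \cite{sj} are sharp already on a digraph with $2n-2$ arcs.

Three questions remain open. The worst-case number of steps on $\mathcal{R}_n$ lies
between $n-1$ and $n(n-1)/2$, and we have not determined its order. For fixed $d\geq2$,
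we do not know whether $T(n,d)$ must grow like a power of $n$. Finally, the out-degree
of our graphs grows with $n$, and we do not know whether the in-degree and the
out-degree can both stay bounded.

\end{document}
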